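# An approximation scheme for event-triggered linear-quadratic control via dimension-free state abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint design of an event trigger and a controller for a finite-horizon, time-varying linear system with quadratic cost. There is one sensor, a reliable channel, and a fixed price per transmission. The driving noise has independent sub-Gaussian components with bounded densities, which includes the Gaussian case. We show that a certainty equivalent controller, together with a trigger that monitors only $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ linear statistics, is within a factor $1+\varepsilon$ of the best of all designs. This number does not depend on the state dimension $n$, the horizon $T$, or the system matrices, and order $\varepsilon^{-2}$ statistics are necessary in the worst case. Such a design can be computed with $\mathrm{poly}(n,T)\exp(O(\varepsilon^{-2}\log^3(1/\varepsilon)))$ operations on real numbers, deterministically for Gaussian noise and from noise samples otherwise. The constants depend only on the tail and density bounds of the noise. Three examples illustrate the results.

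## I. Introduction

Wireless sensors, remotely operated robots, and other networked systems pay for every measurement that reaches the controller. In event-triggered control, the sensor looks at its data before deciding whether to pay [1]. The sensor and the controller then have different information, and even the absence of a packet tells the controller something. Designing the two together is a decentralized control problem.

For linear systems with quadratic cost, much is known about the structure of the solution. The controller can be taken to be certainty equivalent [2]. For scalar systems with symmetric unimodal noise, threshold triggers are optimal [3]–[5]. In higher dimensions, the trigger is described by a dynamic program or a free boundary problem on the full error space [6]–[8], and solving these on a grid takes time exponential in the dimension.

This difficulty has led to tractable designs with weaker guarantees. One is a trigger within a factor of six of optimal for a given estimator [9]. Another is a rollout trigger that does at least as well as periodic transmission [10]. We know of no earlier method that comes arbitrarily close to the joint optimum in time polynomial in the dimension.

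Our starting point is the work of Bozkurt, Mahajan, Nayyar, and Ouyang [11]. They bound the loss of certainty equivalent policies that act on an abstract state, and event-triggered communication is one of their examples. In their analysis the abstraction is supplied by the user and the trigger is fixed. This leaves two questions. When the trigger must also be designed, does a good abstraction of small dimension always exist? And can it be found efficiently?

We answer both questions affirmatively for linear systems with quadratic cost, one sensor, a reliable channel, and a fixed transmission price. The noise is assumed to have independent sub-Gaussian components with bounded densities. Our abstract state is a vector of $k$ weighted sums of the noise since the last transmission. It is a recursively updated summary of the history, in the spirit of an approximate information state [12], and need not be a function of the current plant state. For this model, our contributions are as follows.

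- We show that $k=O(\varepsilon^{-2}\log^2(1/\varepsilon))$ suffices to be within a factor $1+\varepsilon$ of the joint optimum. The benchmark allows arbitrary packet contents, randomization, and signaling through silence. No stability assumption is needed.
- We show that some Gaussian systems require $k=\Omega(\varepsilon^{-2})$. Thus the worst-case relative loss from a $k$-dimensional linear abstraction is of order $k^{-1/2}$, up to a logarithmic factor.
- We compute the abstraction, the trigger, and the estimator in a number of real operations that is polynomial in the dimension and the horizon. The degree of the polynomial does not depend on $\varepsilon$. The algorithm is deterministic for Gaussian noise and randomized otherwise.

The closest algorithmic result is that of Chen and Goldberg [13], who give simulation-based approximation schemes for high-dimensional optimal stopping with a given payoff. Their schemes are relevant to the trigger once the estimator is fixed. They do not address the nonconvex choice of the estimator or produce a low-dimensional state. Two ideas in our proof also have precedents. Splitting quadratic forms into a few linear forms and a spectrally flat remainder is used in deterministic approximate counting [14]. Limiting an adaptive policy to a bounded number of decision points is used for stochastic knapsack [15].

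Sec. II states the model and the results, and Sec. III gives examples. The proofs are in Sec. IV, and Sec. V concludes.

*Notation.* We write $W_{s:t}$ for $(W_s,\dots,W_t)$ and $\mathbb E[Y;\mathcal A]$ for $\mathbb E[Y\mathbf 1_{\mathcal A}]$. The Euclidean, operator, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$. The eigenvalues of $M\succeq0$ are $e_1(M)\ge e_2(M)\ge\cdots$, padded with zeros. The "top $j$ eigenvectors" of a matrix of size less than $j$ are all of its eigenvectors. For an orthogonal projection $P$, we set $P^\perp=I-P$.

## II. System model and the main results

Consider the plant
$$
X_1=\Gamma_1W_1,\qquad X_{t+1}=A_tX_t+B_tU_t+\Gamma_{t+1}W_{t+1},\quad t=1,\dots,T,
$$
with $\Gamma_{T+1}=0$. The state, input, and noise have dimension at most $n$.

**Assumption 1.** The scalar components of $W_1,\dots,W_T$ are independent. Each component $w$ has mean zero, variance one, a density bounded by $K$, and $\mathbb E\exp(w^2/K^2)\le2$.

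Gaussian noise with any covariance is covered with $K=2$, by the choice of $\Gamma_t$.

At time $t$ the sensor knows $W_{1:t}$ and the past inputs, and hence $X_{1:t}$. This is the case if it measures the state and each $\Gamma_t$ has full column rank. It chooses $\Delta_t\in\{0,1\}$, and if $\Delta_t=1$ it sends a packet with arbitrary contents. The controller then chooses $U_t$ from the packets and silences up to time $t$. Both may use a random seed that is independent of the noise.

A *design* $\pi$ is a pair of measurable strategies for the sensor and the controller. Its total cost is
$$
\mathbb E\Big[\sum_{t=1}^T\big(X_t^\top Q_tX_t+U_t^\top R_tU_t+\lambda\Delta_t\big)+X_{T+1}^\top Q_{T+1}X_{T+1}\Big],
$$
where $Q_t\succeq0$, $R_t\succ0$, and $\lambda>0$.

If the controller saw the state for free, the optimal input would be $U_t=-L_tX_t$, where $S_{T+1}=Q_{T+1}$ and
$$
\Omega_t=R_t+B_t^\top S_{t+1}B_t,\qquad L_t=\Omega_t^{-1}B_t^\top S_{t+1}A_t,\qquad S_t=Q_t+A_t^\top S_{t+1}A_t-L_t^\top\Omega_tL_t .
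$$
By completion of squares, the total cost of $\pi$ is the optimal fully observed cost plus the *excess cost*
$$
J(\pi)=\mathbb E\sum_{t=1}^T\Big(\big|\Omega_t^{1/2}(U_t+L_tX_t)\big|^2+\lambda\Delta_t\Big). \tag{1}
$$
Let $J^*$ be the infimum of $J(\pi)$ over all designs. The fully observed cost is nonnegative, so a multiplicative guarantee for $J$ implies the same guarantee for the total cost.

### A. Certainty equivalent designs with an abstract state

At time $t$, let $s$ be the last transmission time before $t$, with $s=0$ if there is none. Let $\bar X_t$ be the prediction obtained by running the noiseless dynamics from $X_s$ with the applied inputs. When $s=0$, the prediction starts from $\bar X_1=0$.

**Definition 1.** A *certainty equivalent design of order $k$* consists of matrices $\Phi_{s,t}$ with $k$ rows, Borel sets $\mathcal S_{s,t}\subseteq\mathbb R^k$, and vectors $b_{s,t}$, for $0\le s<t\le T$. The sensor maintains
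$$
Z_t=\sum_{u=s+1}^t\Phi_{s,u}W_u\in\mathbb R^k
$$
and sends $X_t$ exactly when $Z_t\in\mathcal S_{s,t}$. The controller applies $U_t=-L_t\hat X_t$, where $\hat X_t=X_t$ if a packet arrives and $\hat X_t=\bar X_t+b_{s,t}$ otherwise.

**Remark 1.** The correction $b_{s,t}$ is what the controller infers from silence, and in general it cannot be dropped. Consider one step with unit weight, unit price, and scalar noise concentrated near $\pm1$. The best excess cost is close to $1$ without a correction, and close to $1/2$ if silence means $+1$. For Gaussian noise, [8] states that no correction is needed. We do not use that statement.

**Theorem 1.** *Under Assumption 1, for every $\varepsilon\in(0,1/2]$ there is a certainty equivalent design $\pi$ of order*
$$
k\le C\varepsilon^{-2}\log^2(1/\varepsilon)
$$
*such that $J(\pi)\le(1+\varepsilon)J^*$. The constant $C$ depends only on $K$.*

The exponent of $\varepsilon$ cannot be improved.

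**Theorem 2.** *For every $k\ge1$ there is a system with Gaussian noise, $n=16k$, $T=1$, and $J^*>0$, for which every certainty equivalent design $\pi$ of order $k$ satisfies*
$$
J(\pi)\ge\Big(1+\frac1{23\sqrt k}\Big)J^*.
$$

### B. Computing the design

We charge unit cost for arithmetic operations, comparisons, and square roots of real numbers, and polynomial cost for a symmetric eigendecomposition.

**Theorem 3.** *Let Assumption 1 hold and let $\varepsilon\in(0,1/2]$. If the noise is Gaussian, a deterministic algorithm computes a design as in Theorem 1 in*
$$
(nT)^{O(1)}\exp\big(C\varepsilon^{-2}\log^3(1/\varepsilon)\big)
$$
*operations. Here $C$ depends only on $K$, and the exponent of $nT$ is an absolute constant.*

*For general noise, suppose that $K$ is known and independent noise samples can be drawn. Then, for $\beta\in(0,1/2)$, such a design is found with probability at least $1-\beta$, at an additional factor $O(\log(1/\beta))$ in the operation count.*

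**Remark 2.** The theorems do not say that the plant is close to a low-order plant. The directions omitted from $Z_t$ may carry most of the cost. The point is that their total contribution is nearly deterministic, so the trigger gains little by watching them.

## III. Illustrative examples

### A. Noisy measurements at the sensor

*1) System model.* Let the process noise be Gaussian. Suppose the sensor observes only a linear function of $X_t$ corrupted by independent white Gaussian noise.

*2) Certainty equivalent policy.* The sensor runs a Kalman filter. Its estimate obeys the plant equation, with a different matrix $\Gamma_t$ and with the normalized innovations in place of $W_t$. These innovations are independent standard Gaussian vectors that do not depend on the design. We apply Definition 1 to this system, so packets carry the filtered estimate.

*3) Sub-optimality bound.* The filtering error is independent of the sensor's information. Replacing the state by its estimate therefore lowers the total cost of every design by the same nonnegative constant. Hence Theorems 1 and 3 give a design whose total cost is within $1+\varepsilon$ of optimal, with absolute constants.

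### B. Time-invariant systems with average cost

*1) System model.* Let the matrices be constant and the $W_t$ identically distributed, with Assumption 1 in force. Suppose $(A,B)$ is stabilizable and $Q\succ0$. Let $S$ be the stabilizing Riccati solution and $L$ its gain. Let $\bar J(\pi)$ be the upper limit of the average cost, minus $\operatorname{tr}(\Gamma^\top S\Gamma)$. Suppose its infimum $\bar J^*$ is positive.

*2) Certainty equivalent policy.* Take $T\ge\lambda/(\varepsilon\bar J^*)$, and apply Theorem 3 to the horizon-$T$ problem with terminal weight $S$. Repeat the resulting design every $T$ steps. An additional transmission at the last step of each period restarts the predictor and the abstract state.

*3) Sub-optimality bound.* The repeated design satisfies
$$
\bar J(\pi)\le(1+2\varepsilon)\bar J^*.
$$
To see this, let $J_T^*$ be the horizon-$T$ optimum. The expected cost of the first $N$ steps equals $(N+1)\operatorname{tr}(\Gamma^\top S\Gamma)$, plus the first $N$ terms of (1), minus $\mathbb E[X_{N+1}^\top SX_{N+1}]$. For any design with finite average cost, the last quantity is bounded along a subsequence, because $Q\succ0$. By Lemma 1(a) below, each period contributes at least $J^*_T$ to (1). Thus $\bar J^*\ge J_T^*/T$.

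Under the repeated design, the estimation error has bounded second moments. So does the state, since $A-BL$ is stable. Hence $\bar J(\pi)\le((1+\varepsilon)J_T^*+\lambda)/T$, which gives the bound. For fixed $\varepsilon$ and the smallest admissible $T$, the work is polynomial in $n$ and $1+\lambda/\bar J^*$.

### C. Systems of many identical particles

*1) System model.* Let the plant and its cost consist of $N$ decoupled copies of one subsystem, with Assumption 1 in force. One sensor observes all copies, and one packet reports all their states.

*2) Certainty equivalent policy.* Take $k=0$ and no corrections. The transmission times are then fixed in advance.

*3) Sub-optimality bound.* For $N$ larger than a constant depending on $K$, the best such schedule satisfies
$$
J(\pi)\le\Big(1+C\sqrt{\tfrac{\log N}{N}}\Big)J^*, \tag{2}
$$
whatever the subsystem, horizon, and price. The proof is at the end of Sec. IV-D.

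## IV. Analysis

We first reduce the problem to the intervals between transmissions. We then simplify each interval, replace its cost by a function of an abstract state, and solve the abstract problem.

Throughout, $C$ and $c$ denote positive constants that depend only on $K$ and may change between occurrences. We take $\varepsilon$ smaller than such a constant and prove guarantees of the form $1+C\varepsilon$. Rescaling $\varepsilon$ gives the theorems.

### A. Renewal structure

Fix $s\in\{0,\dots,T\}$ and write $W=W_{s+1:T}$. For $t>s$, define matrices $F_t$ and $G_t$ by
$$
F_tW=\sum_{u=s+1}^tA_{t-1}\cdots A_u\Gamma_uW_u,\qquad G_t=\Omega_t^{1/2}L_tF_t .
$$
Thus $F_tW=X_t-\bar X_t$ when the last transmission was at $s$. We suppress the dependence on $s$.

A *rule at $s$* is a pair $(\tau,\mu)$. Here $\tau\in\{s+1,\dots,T+1\}$ is a stopping time of $W_{s+1},W_{s+2},\dots$, and $\mu=(\mu_t)$ is a sequence of deterministic vectors of the same dimension as $W$. The rule transmits next at $\tau$, or never if $\tau=T+1$. Until then it uses the corrections $b_{s,t}=F_t\mu_t$. Its accumulated distortion and its cost are
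$$
D_t=\sum_{u=s+1}^t|G_u(W-\mu_u)|^2,\qquad \kappa=\mathbb E D_{\tau-1}+\lambda\,\mathbb P(\tau\le T).
$$

Set $V_{T+1}=h_{T+1}=0$ and define, backward in $s$,
$$
V_s=\inf_{(\tau,\mu)}\{\kappa+\mathbb EV_\tau\}=\inf_{(\tau,\mu)}\mathbb E[D_{\tau-1}+h_\tau],\qquad h_s=\lambda+V_s. \tag{3}
$$
Allowing arbitrary vectors $d_u$ in place of $G_u\mu_u$ does not lower the infimum, because projecting $d_u$ onto the range of $G_u$ can only decrease $|G_uW-d_u|$.

A choice of one rule $(\tau_s,\mu^s)$ for each $s$ defines a *renewal design* $\pi$. Let $q_0=1$, and for $s\ge1$ let $q_s$ be the probability of a transmission at $s$. That event is independent of $W_{s+1:T}$, so $q_t=\sum_{s<t}q_s\mathbb P(\tau_s=t)$. Consequently, for any numbers $v_0,\dots,v_T$ and $v_{T+1}=0$,
$$
J(\pi)=\sum_sq_s\kappa_s,\qquad \sum_sq_s\,(v_s-\mathbb Ev_{\tau_s})=v_0. \tag{4}
$$

The next lemma is the usual renewal reduction (compare [2], [5]), in the form that we need.

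**Lemma 1.**

*(a) Under any design, the terms of (1) with $t>s$ have total conditional expectation at least $V_s$, given $W_{1:s}$ and the seed. Moreover, $J^*=V_0$.*

*(b) For any rule at $s$ and any $s<u\le T$, on the event $\{\tau>u\}$,*
$$
\mathbb E[D_{\tau-1}-D_u+h_\tau\mid W_{s+1:u}]\ge V_u .
$$

*(c) The sequence $h_t$ is nonincreasing.*

*Proof.* For (a), use backward induction on $s$. Fix $W_{1:s}$ and the seed, and let $\tau$ be the next transmission time. On $\{\tau>t\}$ the controller has seen only silence since $s$, so $U_{1:t}$ take fixed values. Hence $\Omega_t^{1/2}(U_t+L_tX_t)=G_tW-d_t$ on that event, for a fixed vector $d_t$. If $\tau\le T$, the term at time $\tau$ is at least $\lambda$, and the later terms contribute at least $V_\tau$ by induction. The first claim follows from (3), and it gives $J^*\ge V_0$. Nearly minimizing rules in (3), combined with (4), give the reverse inequality.

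For (b), fix $W_{s+1:u}$. The rest of the rule is then a rule at $u$ with some vectors $d_t$, so (3) applies.

For (c), apply (b) with $u=s+1$. Since also $h_{s+1}\ge V_{s+1}$, we get $V_s\ge V_{s+1}$. ∎

### B. Estimates for the noise

We use three published results. Under Assumption 1, the following hold for all deterministic matrices $\Xi$ and $G\neq0$ and all vectors $d$.

- **(F1)** Hanson–Wright inequality [16, Thm. 1.1]. For $x>0$, with probability at least $1-2e^{-x}$,
$$
|W^\top\Xi W-\operatorname{tr}\Xi|\le C\big(\sqrt x\,\|\Xi\|_F+x\|\Xi\|\big).
$$
- **(F2)** Small ball estimate [16, Cor. 2.4].
$$
\mathbb P\big(|GW-d|<\tfrac12\|G\|_F\big)\le2\exp\big(-c\|G\|_F^2/\|G\|^2\big).
$$
- **(F3)** Density bound [17, Thm. 1.2]. For every unit vector $a$, the density of $a^\top W$ is at most $\sqrt2K$.

**Lemma 2.** *We have $\mathbb E|GW|^4\le C\|G\|_F^4$. For any event $\mathcal A$ of probability $p>0$,*
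$$
\mathbb E[|GW|^2;\mathcal A]\le C\sqrt p\,\|G\|_F^2, \tag{5}
$$
$$
\mathbb E[|GW-d|^2;\mathcal A]\ge c\,p^3\|G\|_F^2, \tag{6}
$$
$$
|\mathbb E[W\mid\mathcal A]|^2\le C\log(1/p). \tag{7}
$$

*Proof.* For a unit vector $a$, independence gives $\mathbb Ee^{xa^\top W}\le e^{Cx^2}$, and hence $\mathbb E(a^\top W)^4\le C$. Minkowski's inequality over the rows of $G$ gives the fourth moment bound. Cauchy–Schwarz then gives (5).

If a scalar $Y$ has density at most $B$, then $\mathbb E[(Y-y)^2;\mathcal A]\ge p^3/(12B^2)$. The minimum is attained by density $B$ on an interval centered at $y$. Applying this to each row of $G$, with (F3), gives (6).

Finally, Jensen's inequality gives $x\,\mathbb E[a^\top W\mid\mathcal A]\le Cx^2+\log(1/p)$. Optimizing over $x$ and $a$ gives (7). ∎

For a constant $C_0\ge20$ depending on $K$, define
$$
\ell=\lceil C_0\log(1/\varepsilon)\rceil,\qquad r=\lceil\ell/\varepsilon^2\rceil,\qquad \sigma(M)=\sum_{i>\ell}e_i(M).
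$$
Note that $e_{\ell+j}(M)\le\sigma(M)/j$. We choose $C_0$ large enough that the next lemma holds and that (7) gives $|\mathbb E[W\mid\mathcal A]|^2\le\ell$ whenever $p\ge\varepsilon^8$.

**Lemma 3.** *Each of the following holds with probability at least $1-\varepsilon^{20}$.*

*(a) $|GW-d|^2\ge\sigma(G^\top G)/4$.*

*(b) Let $P$ be an orthogonal projection and let $\bar\sigma\ge\sigma(G^\top G)$ satisfy $\|GP^\perp\|_F^2\le\bar\sigma$ and $\|GP^\perp\|^2\le\bar\sigma/r$. Put $\tilde D=|GPW-d|^2+\|GP^\perp\|_F^2$. Then*
$$
\big|\,|GW-d|^2-\tilde D\,\big|\le C\varepsilon(\bar\sigma+\tilde D).
$$

*Proof.* (a) Write $\sigma=\sigma(G^\top G)$ and assume $\sigma>0$. Choose a contraction $O$ such that $OG$ has the singular values of $G$ capped at $\sqrt{\sigma/\ell}$. Then $\|OG\|_F^2\ge\sigma$, because either the first $\ell$ singular values all reach the cap or none of the later ones is changed. Apply (F2) to $OG$ and $Od$. The failure probability is at most $2e^{-c\ell}$.

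(b) Put $a=GPW-d$ and $b=GP^\perp W$. Let $\Pi$ project onto the span of $d$ and the top $2\ell$ left singular vectors of $G$. Then
$$
\|\Pi^\perp G\|_F^2\le\bar\sigma,\qquad\|\Pi^\perp G\|^2\le\bar\sigma/\ell,
$$
and
$$
|GW-d|^2-\tilde D=\big(|b|^2-\mathbb E|b|^2\big)+2\,W^\top PG^\top\Pi^\perp GP^\perp W+2\,a^\top\Pi b .
$$
We apply (F1) three times with $x=\ell$.

The matrix of the form $|b|^2$ has Frobenius norm at most $\bar\sigma/\sqrt r$ and operator norm at most $\bar\sigma/r$. So the first term has absolute value at most $C\varepsilon\bar\sigma$.

The matrix in the second term has trace zero, since $P^\perp P=0$. Its Frobenius norm is at most $\bar\sigma/\sqrt r$ and its operator norm is at most $\bar\sigma/\sqrt{\ell r}$. So this term also has absolute value at most $C\varepsilon\bar\sigma$.

The matrix of the form $|\Pi b|^2$ has rank at most $2\ell+1$ and norm at most $\bar\sigma/r$. So $|\Pi b|^2\le C\varepsilon^2\bar\sigma$. Since $|a|^2\le\tilde D$, the third term has absolute value at most $C\varepsilon(\bar\sigma+\tilde D)$.

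The total failure probability is at most $6e^{-\ell}$. ∎

### C. Key lemmas

For a fixed $s$, let
$$
M_t=\sum_{u=s+1}^tG_u^\top G_u,\qquad\theta_t=\operatorname{tr}M_t .
$$
Let $\bar\theta$ be the value of $\theta_T$ for $s=0$. This is the excess cost of never transmitting, and $\theta_t\le\bar\theta$ for all $s$ and $t$. If $\bar\theta=0$, never transmitting is optimal, so assume $\bar\theta>0$.

We measure errors in the unit $\Lambda=\min(\lambda,\bar\theta)$. By (6), a rule at $0$ that stays silent with probability $p$ costs at least $\lambda(1-p)+cp^3\bar\theta$. Hence $\Lambda\le CJ^*$. Since also $\lambda\sum_{s\ge1}q_s\le J(\pi)$, every renewal design satisfies
$$
\sum_sq_s(\kappa_s+\Lambda)\le CJ(\pi). \tag{8}
$$
Thus an error of $C\varepsilon(\kappa+\Lambda)$ in each rule adds up to a relative error of $C\varepsilon$, for any horizon.

We now define a restricted class of rules at $s$.

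*Deadline.* Put $\Theta=\Lambda\varepsilon^{-3}$. Let $H$ be the largest $t\in\{s,\dots,T\}$ with $\theta_t\le\Theta$.

*Epochs.* Let $u_1<\dots<u_m$ be the times $t\in(s,H]$ for which $(\theta_{t-1},\theta_t]$ contains a multiple of $\varepsilon^5\Lambda$. Then $m\le\varepsilon^{-8}$. Put $u_0=s$ and $u_{m+1}=H+1$. For $0\le i\le m$, *block* $i$ is
$$
I_i=\{t>s:u_i\le t<u_{i+1}\}.
$$

*Corrections.* Let $\mathcal N$ be the set of sequences $\mu$ obtained as follows.

1. Split the blocks into at most $\ell/\varepsilon$ groups of consecutive blocks.
2. For each group, let $M$ be the sum of $G_t^\top G_t$ over its times. Take the span of the top $r'=\ell+\lceil\ell/\varepsilon\rceil$ eigenvectors of $M$.
3. In this span, choose a point of norm at most $\sqrt\ell$ on the cubic grid of mesh $\varepsilon^2/\sqrt{r'}$. Use it as $\mu_t$ throughout the group.

Each group has at most $m+1$ possible endpoints and $\varepsilon^{-Cr'}$ possible points. Therefore
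$$
|\mathcal N|\le\exp\big(C\varepsilon^{-2}\log^3(1/\varepsilon)\big). \tag{9}
$$

A rule is *simple* if $\tau\in\{u_1,\dots,u_{m+1}\}$ and $\mu\in\mathcal N$.

**Lemma 4.** *For every $s$, some simple rule satisfies*
$$
\kappa+\mathbb EV_\tau\le V_s+C\varepsilon(\kappa+\Lambda).
$$

*Proof.* Start from a rule $(\tau^0,\mu)$ within $\varepsilon\Lambda$ of the infimum in (3).

*Step 1: impose the deadline.* Put $\tau^1=\min(\tau^0,H+1)$ and $a_1=\mathbb ED_{\tau^1-1}$. We claim that
$$
(1-\varepsilon)a_1+\mathbb Eh_{\tau^1}\le V_s+C\varepsilon\Lambda. \tag{10}
$$
This is clear if $H=T$. Otherwise $\bar\theta\ge\theta_{H+1}>\Lambda$, so $\Lambda=\lambda$. Let $p$ be the probability of $\mathcal A=\{D_{H+1}\le\lambda/\varepsilon\}$. Applying (6) to the stacked matrices $G_{s+1},\dots,G_{H+1}$ gives $p\lambda/\varepsilon\ge cp^3\lambda\varepsilon^{-3}$. Thus $p\le C\varepsilon$.

The two stopping times differ only on $\{\tau^0>H+1\}$. On that event, by Lemma 1(b), the conditional expectation of $D_{\tau^0-1}+h_{\tau^0}$ is at least $D_{H+1}+V_{H+1}$. On the other hand,
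$$
(1-\varepsilon)D_H+h_{H+1}\le D_{H+1}+V_{H+1}+(\lambda-\varepsilon D_{H+1})\le D_{H+1}+V_{H+1}+\lambda\mathbf 1_{\mathcal A}.
$$
Taking expectations proves (10).

*Step 2: postpone to an epoch.* Let $\tau$ be the first of $u_1,\dots,u_{m+1}$ that is at least $\tau^1$. By Lemma 1(c), $h_\tau\le h_{\tau^1}$.

For an event $\mathcal A$, let
$$
\Psi_t(\mathcal A)=\min_y\mathbb E[|G_t(W-y)|^2;\mathcal A].
$$
If $\mathbb P(\mathcal A)>0$, the minimum is attained at $y=\mathbb E[W\mid\mathcal A]$. For $\mathcal A\subseteq\mathcal B$ with $\mathbb P(\mathcal B\setminus\mathcal A)=\alpha$, we have
$$
\Psi_t(\mathcal B)\le\Psi_t(\mathcal A)+C\sqrt\alpha\,\|G_t\|_F^2. \tag{11}
$$
Indeed, if $\mathbb P(\mathcal A)\le\alpha$, take $y=0$ and use (5). Otherwise take $y=\mathbb E[W\mid\mathcal A]$. Jensen's inequality and (5) give $\alpha|G_ty|^2\le C\sqrt\alpha\|G_t\|_F^2$, and (5) also bounds $\mathbb E[|G_tW|^2;\mathcal B\setminus\mathcal A]$.

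At an epoch $t$, the events $\{\tau>t\}$ and $\{\tau^1>t\}$ coincide. At the other times of $I_i$, they differ by probability at most $\alpha_i=\mathbb P(u_i<\tau^1<u_{i+1})$. The sum $\delta_i$ of $\|G_t\|_F^2$ over those other times is at most $\varepsilon^5\Lambda$. Also $\sum_i\delta_i\le\Theta$ and $\sum_i\alpha_i\le1$.

Put $\mathcal A_i=\{\tau>u_i\}$, which equals $\{\tau>t\}$ for $t\in I_i$. By (11) and Cauchy–Schwarz,
$$
a_2:=\sum_i\sum_{t\in I_i}\Psi_t(\mathcal A_i)\le a_1+C\sum_i\delta_i\sqrt{\alpha_i}\le a_1+C\sqrt{\varepsilon^5\Lambda\Theta}=a_1+C\varepsilon\Lambda. \tag{12}
$$

*Step 3: choose corrections in $\mathcal N$.* The probabilities $p_i=\mathbb P(\mathcal A_i)$ are nonincreasing. Put all blocks with $p_i<\varepsilon^8$ in one group, with correction zero. By (5), their distortion is at most $C\varepsilon^4\Theta=C\varepsilon\Lambda$. Group the other blocks by the integer part of $\log(1/p_i)/\log(1+\varepsilon)$. There are at most $\ell/\varepsilon$ groups in all.

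Consider one of the latter groups. Let $M$ be its matrix, $j$ its last block, and $a$ its contribution to $a_2$. Write $y_i=\mathbb E[W\mid\mathcal A_i]$. Within the group, $p_j\le p_i\le(1+\varepsilon)p_j$ and $|y_j|^2\le\ell$.

Let $y'$ be the projection of $y_j$ onto the top $r'$ eigenvectors of $M$. Round its coordinates toward zero to get a grid point $y$ with $|y-y'|\le\varepsilon^2$. Using $y$ in place of the conditional means raises the distortion of the group by exactly
$$
\sum_i\sum_{t\in I_i}p_i|G_t(y_i-y)|^2 .
$$
We split $y_i-y=(y_i-y_j)+(y_j-y')+(y'-y)$ and bound the three contributions separately, at the expense of a factor of three.

For the first, put $\gamma=p_j/p_i$. Then
$$
G_t(y_j-y_i)=\gamma^{-1}\,\mathbb E\big[G_t(W-y_i)(\mathbf 1_{\mathcal A_j}-\gamma)\,\big|\,\mathcal A_i\big].
$$
By Cauchy–Schwarz, $p_i|G_t(y_j-y_i)|^2\le\frac{1-\gamma}{\gamma}\Psi_t(\mathcal A_i)\le\varepsilon\Psi_t(\mathcal A_i)$. So the first contribution is at most $\varepsilon a$.

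The second contribution is at most $2p_j\,e_{r'+1}(M)\,\ell\le2\varepsilon p_j\sigma(M)$. Every $\mathcal A_i$ in the group contains $\mathcal A_j$. Applying Lemma 3(a) to the stacked matrices of the group therefore gives
$$
a\ge(p_j-\varepsilon^{20})\,\sigma(M)/4\ge p_j\sigma(M)/8.
$$
So the second contribution is at most $16\varepsilon a$.

The third contribution is at most $\varepsilon^4\operatorname{tr}M$, and these terms sum over the groups to at most $\varepsilon\Lambda$.

We have obtained a simple rule with distortion $a_3\le(1+C\varepsilon)a_2+C\varepsilon\Lambda$. With (10) and (12), this gives $(1-C\varepsilon)a_3+\mathbb Eh_\tau\le V_s+C\varepsilon\Lambda$. Since $a_3\le\kappa$, the lemma follows. ∎

The trigger of a simple rule may still depend on all coordinates of the noise. We now construct the abstraction, which depends only on the model and on $\varepsilon$.

For $j=0,\dots,\lceil\log_2\varepsilon^{-3}\rceil$, let $t_j$ be the largest $t\in\{s,\dots,H\}$ with $\sigma(M_t)\le2^j\Lambda$. Let $P$ project onto the span of the top $\ell+r$ eigenvectors of all the matrices $M_{t_j}$. Its rank $k$ satisfies
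$$
k\le C\varepsilon^{-2}\log^2(1/\varepsilon). \tag{13}
$$
For each $t\le H$ there is a number $\bar\sigma_t$ such that
$$
\sigma(M_t)\le\bar\sigma_t\le\Lambda+2\sigma(M_t),\qquad \operatorname{tr}(P^\perp M_tP^\perp)\le\bar\sigma_t,\qquad\|P^\perp M_tP^\perp\|\le\bar\sigma_t/r. \tag{14}
$$
To see this, take $\bar\sigma_t=2^j\Lambda$ for the least $j$ with $\sigma(M_t)\le2^j\Lambda$, and use $M_t\preceq M_{t_j}$.

Write $P=\Phi^\top\Phi$, where $\Phi$ has $k$ orthonormal rows. Its column blocks are the matrices $\Phi_{s,u}$ of Definition 1. Thus $Z_t$ has independent increments and $PW=\Phi^\top Z_T$. Set $Z_{T+1}=Z_T$.

For $\mu\in\mathcal N$, define the abstract distortion
$$
\tilde D_t=\sum_{u=s+1}^t\Big(|G_u(\Phi^\top Z_T-\mu_u)|^2+\|G_uP^\perp\|_F^2\Big).
$$
This depends on future noise, because $P$ need not respect causality. However, $\mathbb E[\tilde D_{t-1}\mid W_{s+1:t}]=f_t(Z_t)$, where
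$$
f_t(z)=\sum_{u=s+1}^{t-1}\Big(|G_u(\Phi^\top z-\mu_u)|^2+\mathbb E|G_u\Phi^\top(Z_T-Z_t)|^2+\|G_uP^\perp\|_F^2\Big).
$$
Hence $\mathbb E\tilde D_{\tau-1}=\mathbb Ef_\tau(Z_\tau)$ for every stopping time $\tau\le H+1$. The quadratic function $f_t$ can be computed from the model matrices.

**Lemma 5.** *If $P$ satisfies (14), then every simple rule satisfies*
$$
\big|\mathbb ED_{\tau-1}-\mathbb Ef_\tau(Z_\tau)\big|\le C\varepsilon(\kappa+\Lambda).
$$

*Proof.* For each of the $m+1$ times $t=u_i-1$, apply Lemma 3 to the stacked matrices $G_u$ and vectors $G_u\mu_u$ with $s<u\le t$. All the conclusions hold outside an event $\mathcal B$ of probability at most $2(m+1)\varepsilon^{20}\le4\varepsilon^{12}$.

Outside $\mathcal B$, part (a) and (14) give $\bar\sigma_t\le\Lambda+8D_t$. Part (b) then gives $|D_t-\tilde D_t|\le C\varepsilon(\Lambda+D_t+\tilde D_t)$. For small $\varepsilon$, this implies
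$$
|D_t-\tilde D_t|\le C\varepsilon(\Lambda+D_t).
$$
The inequality holds at all these times simultaneously, and so at $t=\tau-1$.

On $\mathcal B$, bound the difference by $D_H+\tilde D_H$. By Lemma 2 and $|\mu_u|^2\le\ell$, this has $L^2$ norm at most $C\ell\Theta$. Its expectation on $\mathcal B$ is therefore at most $C\varepsilon^6\ell\Theta\le C\varepsilon\Lambda$. ∎

It remains to solve the abstract stopping problem. The argument is a standard Lipschitz perturbation bound, of the kind used in [11], [12].

**Lemma 6.** *Fix $\mu\in\mathcal N$ and real numbers $g_t$. Let $v$ be the infimum of $\mathbb E[f_\tau(Z_\tau)+g_\tau]$ over stopping times with values in $\{u_1,\dots,u_{m+1}\}$. One can compute a number $\hat v$ and sets $\mathcal S_{s,t}$ such that $\hat v$ and the cost of the resulting trigger are both within $C\varepsilon\Lambda$ of $v$.*

*For Gaussian noise, this takes $(nT)^{O(1)}\varepsilon^{-Ck}$ deterministic operations. With samples, it succeeds for all $s,\mu,g$ simultaneously with probability at least $1-\beta$, at an additional factor $O(\log(1/\beta))$.*

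*Proof.* The case $k=0$ is a minimum over $m+1$ numbers, so let $k\ge1$. Put
$$
\rho=k\varepsilon^{-6},\qquad\eta=\varepsilon^{20}/\rho,\qquad\rho'=4k/\eta .
$$

*Cutting off the payoff.* We have $0\le f_t(z)\le C\Theta(\ell+|z|^2)$ and $|\nabla f_t(z)|\le C\Theta(\sqrt\ell+|z|)$. Multiply $f_{u_i}$ by a cutoff that equals one for $|z|\le\rho$, vanishes for $|z|\ge2\rho$, and is linear in $|z|$ in between. The result $\bar f_i$ is Lipschitz with constant $\mathsf L=C\Theta\rho$. Since $\mathbb E|Z_t|^4\le Ck^2$, the cost of any stopping time changes by at most $C(m+1)\Theta k^2/\rho^2\le C\varepsilon\Lambda$.

*The dynamic program.* The increment $\zeta_i=Z_{u_i}-Z_{u_{i-1}}$ is independent of all noise up to $u_{i-1}$. The optimum of the modified problem, over all stopping times of the noise with values in the epochs, is therefore $w_0(0)$, where
$$
v_{m+1}=\bar f_{m+1}+g_{u_{m+1}},\qquad w_i(z)=\mathbb E\,v_{i+1}(z+\zeta_{i+1}),\qquad v_i=\min(\bar f_i+g_{u_i},\,w_i).
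$$
All these functions are $\mathsf L$-Lipschitz.

*Approximating the increments.* Use the cubic lattice of mesh $\eta/(4\sqrt k)$. Let $\psi(x)$ round the coordinates of $x$ toward zero if $|x|\le\rho'$, and let $\psi(x)=0$ otherwise. This map takes at most $\varepsilon^{-Ck}$ values. Whenever $\mathbb E|\zeta|^2\le k$,
$$
\mathbb E|\zeta-\psi(\zeta)|\le\eta/4+k/\rho'=\eta/2 .
$$
We need a law on the range of $\psi$ within Wasserstein-1 distance $\eta$ of the law of $\zeta_i$.

With samples, use the empirical law of $\psi(\zeta_i)$. By Hoeffding's inequality and a union bound, $\varepsilon^{-Ck}\log(2T/\beta)$ samples make its total variation error at most $\eta/(4\rho')$, for all $s$ and $i$, with probability at least $1-\beta$. This suffices, and the laws do not depend on $\mu$ or $g$.

For Gaussian noise, $\zeta_i$ has a known covariance $\Sigma\preceq I$. Let $\xi$ have independent standardized Binomial$(n_0,1/2)$ coordinates. By the central limit theorem in Wasserstein-1 distance, the law of $\Sigma^{1/2}\xi$ is within $Ck/\sqrt{n_0}$ of that of $\zeta_i$. Take $n_0=\lceil(2Ck/\eta)^2\rceil$ and compute the law of $\psi(\Sigma^{1/2}\xi)$ by enumeration.

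*The trigger.* Run the dynamic program with these laws, obtaining functions $\hat w_i$. By induction, $|\hat w_i-w_i|\le(m+1)\mathsf L\eta$ everywhere. Values at lattice points require only values at lattice points. For $|z|>2\rho+(m+1)\rho'$, we have $\hat w_i(z)=\min_{j>i}g_{u_j}$. So only $\varepsilon^{-Ck}$ values need to be computed.

Put $\hat v=\hat w_0(0)$. At epoch $u_i$ with $i\le m$, round $Z_{u_i}$ to a nearest lattice point $z$, and stop if $\bar f_i(z)+g_{u_i}\le\hat w_i(z)$. Always stop at $u_{m+1}$. In the exact dynamic program, each such decision is within $(m+3)\mathsf L\eta$ of the better one. The total loss is at most $m(m+3)\mathsf L\eta\le C\varepsilon\Lambda$. ∎

### D. Proof of Theorems 1 and 3

Set $\hat V_{T+1}=\hat V_T=0$. For $s=T-1,\dots,0$, do the following.

1. Construct the epochs, the set $\mathcal N$, and the matrix $\Phi$.
2. For each $\mu\in\mathcal N$, apply Lemma 6 with $g_t=\lambda+\hat V_t$ for $t\le T$ and $g_{T+1}=0$.
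3. Let $\hat V_s$ be the smallest computed value, and keep the corresponding rule.

The retained rules form a certainty equivalent design $\hat\pi$ whose order satisfies (13). The operation count follows from (9), (13), and Lemma 6. When samples are used, we argue on the success event of Lemma 6. It has positive probability, which is enough for the existence claim of Theorem 1.

By Lemmas 5 and 6, every simple rule at $s$ satisfies
$$
\hat V_s-\mathbb E\hat V_\tau\le\kappa+C\varepsilon(\kappa+\Lambda), \tag{15}
$$
and the retained rule satisfies
$$
\kappa\le\hat V_s-\mathbb E\hat V_\tau+C\varepsilon(\kappa+\Lambda). \tag{16}
$$

Let $\pi^\circ$ be the renewal design formed by the rules of Lemma 4. Sum the inequality of Lemma 4 and (15) with the weights $q_s$ of $\pi^\circ$, and sum (16) with the weights of $\hat\pi$. By (4) and (8),
$$
(1-C\varepsilon)J(\pi^\circ)\le V_0,\qquad\hat V_0\le(1+C\varepsilon)J(\pi^\circ),\qquad(1-C\varepsilon)J(\hat\pi)\le\hat V_0 .
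$$
Since $V_0=J^*$, we conclude that $J(\hat\pi)\le(1+C\varepsilon)J^*$. ∎

*Proof of (2).* Choose $\varepsilon=C\sqrt{\log N/N}$ with $C$ large enough that $r\le N$. Every eigenvalue of $M_t$ has multiplicity at least $N$. Hence $\|M_t\|\le\theta_t/r$ and $\sigma(M_t)\ge(1-\ell/r)\theta_t\ge\theta_t/2$. So (14) holds with $P=0$ and $\bar\sigma_t=\theta_t$. The argument above then gives a design of order zero, whose transmission times are deterministic. For deterministic times, zero corrections are best. ∎

### E. Proof of Theorem 2

Take $T=1$, $n=16k$, $A_1=B_1=\Gamma_1=I$, $Q_1=0$, $R_1=Q_2=2I$, and $\lambda=n$, with standard Gaussian noise. Then $G_1=I$, and $J^*\ge c\Lambda>0$.

Let $Y=|W_1|^2-n$. We have $\mathbb EY=0$, $\mathbb EY^2=2n$, and $\mathbb EY^4=12n(n+4)\le16n^2$. By Hölder's inequality,
$$
\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\sqrt{n/2}.
$$
Transmitting exactly when $Y>0$ therefore shows that
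$$
J^*\le n-\tfrac12\mathbb E|Y|\le n-\sqrt{2k}.
$$

Now consider a design of order $k$. After a rotation, its trigger depends only on the first $k$ coordinates $\xi$ of $W_1$. Given $\xi$, silence costs at least $|\xi-d|^2+n-k$ for some fixed $d$, while a transmission costs $n$. By Anderson's inequality [18], $\mathbb P(|\xi-d|\le x)\le\mathbb P(|\xi|\le x)$ for all $x$. Hence
$$
J(\pi)\ge n-\mathbb E(k-|\xi|^2)_+=n-\tfrac12\mathbb E\big||\xi|^2-k\big|\ge n-\sqrt{k/2}.
$$
The gap between the two bounds is $\sqrt{k/2}$, and $J^*\le16k$. The relative gap is thus at least $1/(16\sqrt{2k})\ge1/(23\sqrt k)$. ∎

## V. Conclusion

For event-triggered linear-quadratic control with one sensor, a reliable channel, a fixed price, and noise satisfying Assumption 1, the dimension of the plant is not an obstacle to near-optimal joint design. A certainty equivalent controller and a trigger with about $\varepsilon^{-2}$ linear statistics come within a factor $1+\varepsilon$ of every competing design. This number is tight up to logarithmic factors, and for fixed $\varepsilon$ the design can be computed in polynomially many real operations.

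The algorithm is exponential in a power of $1/\varepsilon$, so it is a complexity result and not yet a practical procedure. We have not analyzed finite-precision arithmetic. Whether polynomial dependence on $1/\varepsilon$ is possible remains open, as do the extensions to packet losses and to several sensors.
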